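# Beyond Peeling: A Short Proof of the Oracle Inequality for Nonstationary Weighted Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the fast-rate oracle inequality of Brock and Nagler (2026b) for weighted risk minimization with nonstationary mixing data. The existing proof couples the sample to independent blocks, peels the hypothesis class into shells, and covers localized pairs of hypotheses jointly with the weights. We use one induction over blocks and one deterministic comparison of empirical risks. The argument recovers the full theorem with an explicit constant and needs no monotonicity or Lipschitz condition on the rate function. It also yields a closed-form bound in which $\log(1/\delta)$ is added to the entropy.

## 1 Introduction

Consider dependent observations $X_1,\ldots,X_t$ with marginal laws $P_1,\ldots,P_t$, of which the first $n=t-1$ are available for learning. Given a loss $L$ and weights $w\in\mathbb R^n$ summing to one, set
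$$
R_t^w(h)=\sum_{i=1}^n w_iL(X_i,h),\qquad R^w(h)=\mathbb E R_t^w(h),\qquad R_t(h)=\mathbb E L(X_t,h).
$$
Let $\hat h_w$, $\bar h_w$ and $\bar h_t$ minimize these three risks, respectively, over a class $\mathcal H$. Brock and Nagler (2026b) base their analysis of $\hat h_w$ on two theorems. Their Theorem 3.1 bounds the oracle drift between $\bar h_w$ and $\bar h_t$ and is a direct consequence of first-order optimality. Their Theorem 3.2, stated in full as Theorem B.5, bounds the estimation error
$$
\mathcal E_w(\hat h_w),\qquad\text{where}\quad \mathcal E_w(h)=R^w(h)-R^w(\bar h_w),
$$
simultaneously over a weight class $\mathcal W$. This second theorem carries the technical work and is the one we simplify.

**Related Work.** The proof of Theorem B.5 follows Brock and Nagler (2026a), and we know of no other. It combines maximal coupling (Berbee, 1979) with dyadic peeling, and imports a covering lemma and a Bernstein inequality from the earlier paper. Fast rates for stationary mixing data with equal weights are given by Steinwart and Christmann (2009), Hang and Steinwart (2017), and Ziemann et al. (2024).

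We borrow two ideas. The first is to exclude hypotheses of large excess risk by a one-sided Chernoff bound, leaving enough slack to pass to a net. Mehta and Williamson (2014) argue in this way for iid data and a single risk. The second is to split the sample into alternating blocks and pay one mixing coefficient per block (Yu, 1994). Our Lemma A.1 merges this device with the classical exponential-moment and union bounds.

**Problem Formulation.** Uniformity over $\mathcal W$ is the main obstacle, because both the oracle $\bar h_w$ and the target rate move with $w$. The existing proof transfers a deviation bound from a net to all nearby points. To do so, it covers pairs of hypotheses, enlarges each shell, and controls how the rate varies with the weights.

We instead choose the net among the pairs $(w,h)$ that violate the desired bound. Each net point is then handled at the scale of its own excess risk. The only property we transfer between nearby points is approximate empirical optimality. An empirical minimizer for a weight $u$ beats every element of $\mathcal H$, including the oracle of a neighboring weight $w$. Thus we never have to compare two oracles or two rates.

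**Contribution.**

1. We prove a closed-form estimation bound from the definitions of the mixing coefficients, without coupling, peeling, or an external concentration inequality (Theorem 2.2).
2. We deduce Theorem B.5 of Brock and Nagler (2026b) at full strength, for an arbitrary rate function satisfying their rate condition (Corollary 2.3).

Section 2 states the results, and Appendix A contains all proofs.

## 2 General Results

### 2.1 Oracle Drift

For completeness, we record the drift theorem. Let $\mathcal H=\{h_\theta:\theta\in\Theta\subseteq\mathbb R^p\}$. Suppose that $R^w$ and $R_t$ are differentiable in $\theta$, with minimizers $\theta_w$ and $\theta_t$ joined by a segment in $\Theta$.

**Theorem 2.1** (Brock and Nagler, 2026b, Theorem 3.1). *Put $\tau=\theta_w-\theta_t$. Suppose that $c_w>0$ and*
$$
\langle\nabla R_t(\theta_w)-\nabla R_t(\theta_t),\tau\rangle\ge c_w\|\tau\|_2^2,\qquad
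\|\nabla R^w(\theta_w)-\nabla R_t(\theta_w)\|_2\le\Delta_w .
$$
*If $\|\bar h_w-\bar h_t\|_{L_2(P_t)}\le L_w\|\tau\|_2$, then $\|\bar h_w-\bar h_t\|^2_{L_2(P_t)}\le L_w^2\Delta_w^2/c_w^2$.*

The original argument fits in one display. We repeat it in Appendix A.1 and claim no improvement on it.

### 2.2 Estimation

**Mixing Coefficients.** For $k\ge1$, let
$$
\beta(k)=\sup\frac12\sum_{i,j}\bigl|\Pr(A_i\cap B_j)-\Pr(A_i)\Pr(B_j)\bigr|.
$$
The supremum runs over $s\ge1$ and over finite partitions $(A_i)$ in $\sigma(X_l:l\le s)$ and $(B_j)$ in $\sigma(X_l:l\ge s+k)$. Let $\rho(k)$ be the supremum of $|\mathrm{Corr}(f(X_s),g(X_{s+k}))|$ over $s$, $f$ and $g$, and put $K_\rho=1+2\sum_{k\ge1}\rho(k)$.

**Assumptions.** We keep the assumptions of Brock and Nagler (2026b). Negative weights are allowed, provided each $P_w=\sum_iw_iP_i$ is a probability measure. Write $\mathcal P=\{P_1,\ldots,P_t\}\cup\{P_w:w\in\mathcal W\}$ and $\|\cdot\|_{L_2(\mathcal P)}=\sup_{P\in\mathcal P}\|\cdot\|_{L_2(P)}$. For all $h,h'\in\mathcal H$, $w\in\mathcal W$ and $x$:

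- **(A1)** $\|h-h'\|_{L_2(\mathcal P)}\le C_{\mathcal P}\inf_{P\in\mathcal P}\|h-h'\|_{L_2(P)}$.
- **(A2)** $C_\infty\|h-h'\|_\infty\le\inf_{P\in\mathcal P}\|h-h'\|_{L_2(P)}$, where $C_\infty\ge0$ and $1/0=\infty$.
- **(A3)** $\|h-\bar h_w\|^2_{L_2(P_w)}\le\mathcal E_w(h)$.
- **(A4)** $|h(x)|\le1$, $|L(x,h)|\le1$, and $|L(x,h)-L(x,h')|\le|h(x)-h'(x)|$.

We take $C_{\mathcal P}\ge1$. Otherwise (A1) makes all $L_2$ distances in $\mathcal H$ zero, so every excess risk vanishes by (A4). Conditions (A1)–(A3) are used only through their immediate consequences
$$
\|h-\bar h_w\|^2_{L_2(\mathcal P)}\le C_{\mathcal P}^2\,\mathcal E_w(h),\qquad
C_\infty\|h-\bar h_w\|_\infty\le\sqrt{\mathcal E_w(h)}. \tag{1}
$$

Let $N_1(\cdot,\mathcal W)$ and $N_\infty(\cdot,\mathcal H)$ be the covering numbers in $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Fix $\delta\in(0,1)$ and set
$$
C_1=\sup_{w\in\mathcal W}\|w\|_1,\qquad
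C_{\mathcal W}=\inf_{w\in\mathcal W}\|w\|_2,\qquad
m_\beta=\min\Bigl\{m\in\mathbb N:\frac nm\beta(m)\le\delta\Bigr\}.
$$
Since the weights sum to one, $C_{\mathcal W}\ge n^{-1/2}$. Our covering radii and entropy term are
$$
\eta=\tfrac12\min\{C_{\mathcal W},C_{\mathcal W}^2\},\qquad
\eta_w=\frac{\|w\|_2^2}{C_1},\qquad
\ell_w=\log\frac{2N_1(\eta,\mathcal W)N_\infty(\eta_w,\mathcal H)}{\delta}.
$$

**Theorem 2.2.** *Assume (A1)–(A4), and let $K_\rho$ and all $\ell_w$ be finite. Put $d_w=16m_\beta\|w\|_\infty\ell_w$. With probability at least $1-2\delta$, every $w\in\mathcal W$ and every empirical minimizer $\hat h_w$ satisfy*
$$
\mathcal E_w(\hat h_w)\le T_w:=\max\Bigl\{32\,C_{\mathcal P}^2K_\rho\|w\|_2^2\,\ell_w,\ \min\bigl\{2d_w,(d_w/C_\infty)^2\bigr\}\Bigr\}.
$$

The first term is the variance at effective sample size $\|w\|_2^{-2}$, and the second is the price of the block length. Substituting the rate condition of Brock and Nagler gives their theorem.

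**Corollary 2.3** (Brock and Nagler, 2026b, Theorems 3.2 and B.5). *Assume (A1)–(A4), fix $K>0$, and define*
$$
\epsilon_{\mathcal W}=\min\Bigl\{\frac{C_{\mathcal W}^3}{64(1+C_{\mathcal W}+C_1K)},\frac{C_{\mathcal W}}{64(1+K)}\Bigr\},\qquad
\epsilon_w=\frac{\|w\|_2^2}{32C_1},
$$
$$
B_{\mathcal W}=\sup_{w\in\mathcal W}\frac{\|w\|_\infty}{\|w\|_2^2},\qquad
K_w=4+\log\bigl(N_1(\epsilon_{\mathcal W},\mathcal W)N_\infty(\epsilon_w,\mathcal H)^2\bigr).
$$
*Let $r:[C_{\mathcal W},C_1]\to[0,\infty)$ satisfy, for every $w\in\mathcal W$,*
$$
r(\|w\|_2)^2\ge K_w\|w\|_2^2\Bigl(C_{\mathcal P}^2K_\rho+m_\beta B_{\mathcal W}\min\bigl\{2,C_{\mathcal P}C_\infty^{-1}r(\|w\|_2)\bigr\}\Bigr). \tag{2}
$$
*Then, on an event of probability at least $1-2\delta$, every $w\in\mathcal W$ satisfies*
$$
C_{\mathcal P}^{-2}\|\hat h_w-\bar h_w\|^2_{L_2(\mathcal P)}
\le R^w(\hat h_w)-R^w(\bar h_w)
\le1024\,r(\|w\|_2)^2\log^2(1/\delta).
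$$

The original statement also requires $r$ to be increasing and $K$-Lipschitz. Neither property is needed here.

## 3 Discussion

Choosing the net among the violating pairs removes the shells, the covering lemma for localized pairs, and the summation of tail bounds over shells. Truncating an exponential sum at one lets the definition of $\beta$-mixing act on it directly, so no coupled process has to be constructed. The argument therefore works on any measurable sample space and for any $n$, whether or not the block length divides it.

The closed form can also be sharper. Suppose that $C_1,B_{\mathcal W},C_{\mathcal P},K_\rho\lesssim1$, that $\delta\ge1/n$, and that $\beta$ decays exponentially. Suppose also that both log covering numbers at radius $\epsilon\le1$ are $O(p\log(n/\epsilon))$. Then $m_\beta\lesssim\log n$ and $\ell_w\lesssim p\log n$, so
$$
T_w\lesssim p\|w\|_2^2\log^2n .
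$$
The corresponding bound for linear regression in Brock and Nagler (2026b, Appendix C.4) has an additional factor $\log^2(1/\delta)$.

Our comparison uses a common class $\mathcal H$ for all weights, as Theorem B.5 does. We make no claim about the weight-dependent classes of Brock and Nagler (2026a).

## A Proof of Main Results

### A.1 Oracle Drift

*Proof of Theorem 2.1.* Optimality along the segment gives $\langle\nabla R^w(\theta_w),\tau\rangle\le0\le\langle\nabla R_t(\theta_t),\tau\rangle$. Hence
$$
c_w\|\tau\|_2^2\le\langle\nabla R_t(\theta_w)-\nabla R^w(\theta_w),\tau\rangle\le\Delta_w\|\tau\|_2 .
$$
Thus $\|\tau\|_2\le\Delta_w/c_w$, and the claim follows. ∎

### A.2 Estimation Error

#### A.2.1 Concentration for mixing processes

We first restate the definition of $\beta(m)$ for functions. Let $U$ be a tuple of observations up to time $s$, and $U'$ a tuple of observations from time $s+m$ on. Write $\mu$ for their joint law and $\nu$ for the product of their laws. Then
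$$
\int\varphi\,d\mu\le\int\varphi\,d\nu+\beta(m)\qquad\text{for all measurable }0\le\varphi\le1. \tag{3}
$$
Indeed, a finite union $C$ of measurable rectangles is a union of cells of a product of two finite partitions. Since $\mu-\nu$ has total mass zero, the definition gives $\mu(C)-\nu(C)\le\beta(m)$. The monotone class theorem extends this to all measurable $C$, and integrating over the level sets of $\varphi$ gives (3).

**Lemma A.1.** *Let $m\in\mathbb N$, let $A$ be a finite set, and let $\ell_a\in\mathbb R$ for $a\in A$. For $a\in A$ and $i\le n$, let $Y_{a,i}$ be a centered function of $X_i$ with $|Y_{a,i}|\le1/m$. Then*
$$
\Pr\Bigl(\exists a\in A:\ \sum_{i=1}^nY_{a,i}\ge K_\rho\sum_{i=1}^n\mathbb EY_{a,i}^2+2\ell_a\Bigr)
\le2\sum_{a\in A}e^{-\ell_a}+\frac nm\beta(m).
$$

*Proof.* Cut $\{1,\ldots,n\}$ into $J=\lceil n/m\rceil$ consecutive blocks of length $m$, the last possibly shorter. Let $\xi_{a,j}\in[-1,1]$ be the sum of the $Y_{a,i}$ over block $j$. Since $2|\mathbb EY_{a,i}Y_{a,i+k}|\le\rho(k)(\mathbb EY_{a,i}^2+\mathbb EY_{a,i+k}^2)$,
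$$
\sum_j\mathbb E\xi_{a,j}^2\le K_\rho\sum_i\mathbb EY_{a,i}^2. \tag{4}
$$
Put $Z_{a,j}=\exp(\xi_{a,j}-\mathbb E\xi_{a,j}^2)$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb EZ_{a,j}\le1$. For $0\le j\le J$, define
$$
M_j=\min\Bigl\{1,\ \sum_{a\in A}e^{-\ell_a}Z_{a,j}Z_{a,j-2}Z_{a,j-4}\cdots\Bigr\},
$$
where the product runs over positive indices and an empty product is one.

For $j\le2$, we have $\mathbb EM_j\le\sum_ae^{-\ell_a}$. For $j\ge3$, apply (3) to $M_j$, taking for $U$ the blocks $j-2,j-4,\ldots$ and for $U'$ block $j$. Under the product law, integrating out block $j$ leaves at most $M_{j-2}$, because $\min\{1,\cdot\}$ is concave and nondecreasing and $\mathbb EZ_{a,j}\le1$. Thus $\mathbb EM_j\le\mathbb EM_{j-2}+\beta(m)$. There are at most $n/m$ indices $j\ge3$, so
$$
\mathbb EM_{J-1}+\mathbb EM_J\le2\sum_ae^{-\ell_a}+\frac nm\beta(m).
$$

On the event in the lemma, (4) gives $\prod_{j=1}^JZ_{a,j}\ge e^{2\ell_a}$ for some $a$. The odd or the even factors then have product at least $e^{\ell_a}$, so $M_{J-1}+M_J\ge1$. Markov's inequality completes the proof. ∎

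#### A.2.2 The closed-form bound

*Proof of Theorem 2.2.* Call a pair $(w,h)\in\mathcal W\times\mathcal H$ *bad* if $\mathcal E_w(h)>T_w$. This property does not depend on the sample. We show that, with probability at least $1-2\delta$, no pair $(u,\hat h_u)$ is bad.

*Representatives.* Cover $\mathcal W$ by $N_1(\eta,\mathcal W)$ nonempty subsets $V$ of $\|\cdot\|_1$-diameter at most $2\eta$. In each $V$, choose $v$ minimizing the integer $N_\infty(\eta_v,\mathcal H)$. Cover $\mathcal H$ by that many subsets $F$ of sup-norm diameter at most $2\eta_v$. From each cell $V\times F$ that contains a bad pair, select one bad pair, and let $A$ be the set of these representatives. Since $\ell_w\ge\ell_v$ for $w\in V$,
$$
\sum_{(w,h)\in A}e^{-\ell_w}\le\sum_VN_\infty(\eta_v,\mathcal H)\,e^{-\ell_v}=\frac\delta2. \tag{5}
$$

*Empirical gap.* For $(w,h)\in A$, write $D=\mathcal E_w(h)$ and $f=L(\cdot,h)-L(\cdot,\bar h_w)$, and set
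$$
Y_i=\frac{8\ell_w}{D}\,w_i\bigl(\mathbb Ef(X_i)-f(X_i)\bigr).
$$
By (1) and (A4), $\mathbb Ef(X_i)^2\le C_{\mathcal P}^2D$ and $\|f\|_\infty\le\min\{2,\sqrt D/C_\infty\}$. Because $D>T_w$, it follows that
$$
m_\beta|Y_i|\le\min\Bigl\{\frac{2d_w}{D},\frac{d_w}{C_\infty\sqrt D}\Bigr\}\le1,
\qquad
K_\rho\sum_i\mathbb EY_i^2\le\frac{64\,\ell_w^2C_{\mathcal P}^2K_\rho\|w\|_2^2}{D}\le2\ell_w .
$$
Apply Lemma A.1 with $m=m_\beta$ and $\ell_{(w,h)}=\ell_w$. By (5), with probability at least $1-2\delta$, every $(w,h)\in A$ satisfies
$$
\frac{8\ell_w}{D}\Bigl(D-\bigl[R_t^w(h)-R_t^w(\bar h_w)\bigr]\Bigr)=\sum_iY_i<4\ell_w .
$$
Since $D>T_w\ge32\log(2)\|w\|_2^2$, this gives
$$
R_t^w(h)-R_t^w(\bar h_w)>\frac D2>10\|w\|_2^2\qquad\text{for all }(w,h)\in A. \tag{6}
$$

*Comparison.* Suppose that (6) holds and some $(u,\hat h_u)$ is bad. Take a cell $V\times F$ containing it, with representative $(w,h)$. As $u,v,w\in V$, we have $\|v\|_2\le\|w\|_2+2\eta\le2\|w\|_2$, and
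$$
\|u-w\|_1\le2\eta\le\|w\|_2^2,\qquad
C_1\|h-\hat h_u\|_\infty\le2\|v\|_2^2\le8\|w\|_2^2 .
$$
Using (A4), first replace $h$ by $\hat h_u$, and then change the weights from $w$ to $u$ while keeping both hypotheses fixed:
$$
\begin{aligned}
R_t^w(h)-R_t^w(\bar h_w)
&\le R_t^w(\hat h_u)-R_t^w(\bar h_w)+8\|w\|_2^2\\
&\le R_t^u(\hat h_u)-R_t^u(\bar h_w)+10\|w\|_2^2\\
&\le10\|w\|_2^2 .
\end{aligned}
$$
The last step holds because $\hat h_u$ minimizes $R_t^u$ over $\mathcal H$. This contradicts (6). ∎

#### A.2.3 Rate functions

*Proof of Corollary 2.3.* The first inequality is (1). Condition (2) forces $K_\rho$ and every $K_w$ to be finite. The probability statement is trivial for $\delta\ge1/2$, so let $\Lambda=\log(1/\delta)>\log2$. Since $\epsilon_{\mathcal W}\le\eta$, $\epsilon_w\le\eta_w$ and $K_w\ge4$,
$$
\ell_w\le K_w+\Lambda\le2K_w\Lambda .
$$
Write $r=r(\|w\|_2)$, which is positive by (2). Again by (2), the first term of $T_w$ is at most $64\Lambda r^2$.

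For the second term, put $b=K_wm_\beta B_{\mathcal W}\|w\|_2^2$, so that $d_w\le32\Lambda b$. Condition (2) and $C_{\mathcal P}\ge1$ give $r^2\ge b\min\{2,r/C_\infty\}$. Hence $2b\le r^2$ or $b/C_\infty\le r$. In the first case $2d_w\le32\Lambda r^2$, and in the second $(d_w/C_\infty)^2\le1024\Lambda^2r^2$. Therefore $T_w\le1024\Lambda^2r^2$, and Theorem 2.2 proves the claim. ∎
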